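\documentclass[11pt]{report}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defin}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the efficiency bounds for variance-based sensitivity estimators in stochastic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Badowski proved that the scheme $SVar$ estimates the main and total sensitivity indices of a conditional
expectation with an inefficiency constant between $1/3$ and $4$ times that of the earlier schemes $EM$ and $ET$.
We give a direct proof, which rests on the nonnegativity of a variance and on one regrouping of a product of four
factors. It treats both indices together and needs no intermediate scheme and no theory of symmetrisation.
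For $m$ copies of the noise variable it gives the constants $1/(m-1)$ and $m$, the original theorem being the case
$m=4$. We also show that these constants are optimal and that no fourth moment is needed.
\end{abstract}

\tableofcontents

\chapter*{Introduction}
\addcontentsline{toc}{chapter}{Introduction}

A simulation of a stochastic model, such as a network of chemical reactions, returns a number which depends both on
the model parameters and on random noise. When the parameters are uncertain, one wants to know how much each of them
contributes to the uncertainty of the mean output. Variance-based sensitivity indices measure these contributions.
They are commonly estimated by Monte Carlo methods which run the model several times with some inputs kept fixed and
the others resampled \cite{Sobol,Saltelli}.

Badowski \cite{B11} introduced unbiased estimation schemes $EM$ and $ET$ for the main and total indices of the
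conditional expectation of the output. Schemes were compared by their inefficiency constants, that is, variance
multiplied by the number of simulations. The later thesis \cite{B13} constructs a larger scheme $SVar$, which also
estimates the indices of the conditional variance. It proves that, for the indices of the conditional expectation,
the inefficiency constant of $SVar$ is at least one third of, and at most four times, that of $EM$ or $ET$.
This is the theorem singled out in both the introduction and the conclusions of \cite{B13}, and we refer to it as
the main theorem.

The proof in \cite{B13} passes through an intermediate scheme $SE$. It compares $SVar$ with $SE$, and $SE$ with $ET$,
by a general theory of symmetrisation. That theory does not apply to the comparison of $SE$ with $EM$, which is
imported from \cite{B11}. Other estimators of the same or related quantities are studied for instance in
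\cite{Janon,Goda,Kouye,Zhang}, but we know of no other proof of the main theorem.

In this work we compare $SVar$ with $EM$ and $ET$ in a single step. For either index, the estimator of $SVar$ is an
average of twelve products, each distributed like the estimator of $EM$ or $ET$, and it costs four times as much.
So it suffices to show that the twelve products are nonnegatively correlated. For the total index this follows from
the fact that a long sum has nonnegative variance. For the main index the same argument handles some pairs of
products, and every remaining pair turns into a pair of total-index products when its four factors are regrouped.

The tools are classical. Nonnegative covariances of overlapping terms underlie Hoeffding's variance formula for
$U$-statistics \cite{Hoeffding} and are also used in \cite[Lemma 17]{B13}. Our Lemma~\ref{lemTwins}, with its proof,
is the standard remark that the terms of an infinite exchangeable sequence cannot be negatively correlated (see
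\cite{Aldous}). Regrouping four entries of an array is familiar from counting four-cycles in bipartite graphs (see
\cite{Gowers}). Our contribution is the direct comparison, in which the main index is reduced to the total one,
together with the optimality of the constants and the weaker moment assumption.

Chapter~\ref{chapOverview} recalls the schemes and describes the earlier proof. Chapter~\ref{chapOwn} gives the new
proof in Sections~\ref{secCov} and~\ref{secMain}, followed by two complements. Appendix~\ref{appInf} treats
estimators of infinite variance. None of our proofs relies on a result of \cite{B11} or \cite{B13}.

\chapter{Literature overview}\label{chapOverview}

\section{Sensitivity indices of conditional expectations}

We write $I_n=\{1,\ldots,n\}$. Let $P=(P_1,\ldots,P_N)$ have independent coordinates, let the noise variable $R$ be
independent of $P$, and let $f$ be a measurable real-valued function with $f(P,R)\in L^2$. Fix $k\in I_N$ and write
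$P=(X,Z)$, where $X=P_k$ and $Z$ collects the other coordinates. For $q(x,z)=\E f(x,z,R)$, the main and total indices
of the conditional expectation $q(X,Z)$ are
\begin{equation}
V_k=\Var\bigl(\E(q(X,Z)\mid X)\bigr),\qquad V_k^{tot}=\E\bigl(\Var(q(X,Z)\mid Z)\bigr).
\end{equation}
The second one is denoted by $\widetilde V_k^{tot}$ in \cite{B13}.

\section{Estimation schemes}\label{secSchemes}

Take copies $(X_0,Z_0),(X_1,Z_1)$ of $P$ and copies $R_1,R_2,\ldots$ of $R$, all independent. The same copies serve
for every $k$. Put
\begin{equation}
D_{ij}=f(X_0,Z_i,R_j)-f(X_1,Z_i,R_j),
\end{equation}
and for $j\neq l$ define the products
\begin{equation}
M_{jl}=D_{0j}D_{1l},\qquad T^i_{jl}=D_{ij}D_{il}.
\end{equation}
They are integrable, since $D_{ij}\in L^2$. All the $M_{jl}$ have one distribution, whose mean we call $a$, and all
the $T^i_{jl}$ have one distribution, whose mean we call $b$.

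The estimators of the schemes $EM$ and $ET$ are
\begin{equation}
\widehat V_{k,EM}=\tfrac12M_{12},\qquad \widehat V^{tot}_{k,ET}=\tfrac12T^0_{12}.
\end{equation}
For $m\geq2$ let $S(m)$ be the scheme with the estimators
\begin{equation}\label{defSm}
\widehat V_{k,S(m)}=\frac1{m(m-1)}\sum_{j\neq l}\tfrac12M_{jl},\qquad
\widehat V^{tot}_{k,S(m)}=\frac1{m(m-1)}\sum_{i=0}^1\sum_{j<l}\tfrac12T^i_{jl},
\end{equation}
where $j,l\in I_m$. Each of the two is an average of $m(m-1)$ terms.

In the notation of \cite[Section 1.8]{B13} we have $D_{0j}=s[0][j-1]-s_k[0][j-1]$ and
$D_{1j}=s_k[1][j-1]-s[1][j-1]$, so $S(2)$ gives the estimators of $V_k$ and $V_k^{tot}$ in $SE$. Those in $SVar$ are
defined by averaging them over all permutations of $R_1,\ldots,R_4$ \cite[Section 2.13]{B13}. Each ordered pair
$(j,l)$ then occurs equally often, so they are the estimators of $S(4)$.

Although our proof does not use it, we recall why these estimators are unbiased. Let $\bar q(x)=\E q(x,Z)$.
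Integrating out the variables that the two factors of a product do not share gives
\begin{equation}
a=\E\bigl(\bar q(X_0)-\bar q(X_1)\bigr)^2=2V_k,\qquad
b=\E\bigl(q(X_0,Z_0)-q(X_1,Z_0)\bigr)^2=2V_k^{tot}.
\end{equation}
As observed in \cite{B13}, this also covers any function of conditional moments that has an unbiased estimator
$\phi$ based on $r$ observations. One takes $(R_1,\ldots,R_r)$ as the noise and
$\phi(f(P,R_1),\ldots,f(P,R_r))$, assumed to be in $L^2$, as the output. For the conditional variance one uses
$\phi(y_1,y_2)=\frac12(y_1-y_2)^2$.

\section{Inefficiency constants and the known inequalities}\label{secKnown}

The inefficiency constant $d_{\lambda,\kappa}\in[0,\infty]$ of a scheme $\kappa$ for an index $\lambda$ is the
variance of its estimator of $\lambda$, multiplied by the number of evaluations of $f$ that the scheme makes for all
$k\in I_N$ together.

As in \cite{B13}, let $N>2$. The parameter vectors in use are the two copies of $P$ and the $2N$ vectors obtained
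from one copy by taking a single coordinate from the other. Scheme $EM$ runs the model once at each of them, $ET$ runs
it twice at half of them, and $S(m)$ runs it $m$ times at each. The numbers of evaluations are therefore
\begin{equation}\label{cost}
2(N+1)\ \text{ for $EM$ and for $ET$},\qquad 2m(N+1)\ \text{ for $S(m)$}.
\end{equation}
The other estimators of $SVar$ reuse the $8(N+1)$ evaluations of $S(4)$, so these two schemes have the same
inefficiency constants for $V_k$ and $V_k^{tot}$.

The main theorem of \cite[Section 2.13]{B13} states that
\begin{equation}\label{target}
\tfrac13\,d_{V_k,EM}\leq d_{V_k,SVar}\leq4\,d_{V_k,EM},\qquad
\tfrac13\,d_{V_k^{tot},ET}\leq d_{V_k^{tot},SVar}\leq4\,d_{V_k^{tot},ET}.
\end{equation}
The first pair of bounds is obtained there for $f(P,R)\in L^4$, and the second when the constants are finite.
The proof combines three comparisons, which we list with the numbering of \cite{B13}.
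\begin{enumerate}
\item $SVar$ is compared with $SE$. Covariances are expressed as variances of conditional expectations (Theorem 4),
which bounds the variance of a symmetrised statistic (Lemma 17 and Theorem 18). The bound is then transferred to
schemes (Theorems 16 and 19).
\item $SE$ is compared with $ET$ by a second symmetrisation, this time in $Z$ (Theorem 5).
\item $SE$ is compared with $EM$ by a separate result (Theorem 6), quoted from \cite[Theorem 13]{B11}.
\end{enumerate}
The third step is separate because $M_{12}$ is not symmetric in $R_1,R_2$. Averaging a nonsymmetric statistic over
permutations can remove all its variance, as the statistic $R_1-R_2$ for real-valued noise shows. We have not examined
the proof of that step in \cite{B11}, and we claim no priority for the case $m=2$ of the argument below.

\chapter{Own research}\label{chapOwn}

\section{A covariance inequality}\label{secCov}

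\begin{defin}
Real random variables $A$ and $B$ are \emph{twins} if $A=g(W,U_1)$ and $B=g(W,U_2)$, where $g$ is measurable,
$W,U_1,U_2$ are independent (possibly constant), and $U_1,U_2$ have the same distribution.
\end{defin}

In other words, $B$ arises from $A$ when some of its independent inputs are replaced by fresh copies, the others
staying in their places.

\begin{lemma}\label{lemTwins}
If $A$ and $B$ are twins and $A$, $AB$ are integrable, then $\E(AB)\geq(\E A)^2$.
\end{lemma}
\begin{proof}
By truncation and dominated convergence we may take $g$ bounded. With further independent copies $U_3,U_4,\ldots$
of $U_1$,
\[
0\leq\Var\Bigl(\sum_{t=1}^ng(W,U_t)\Bigr)=n\Var(A)+n(n-1)\Cov(A,B).
\]
Dividing by $n^2$ and letting $n\to\infty$ gives $\Cov(A,B)\geq0$.
\end{proof}

If $Y_1,\ldots,Y_K$ have the same finite variance $v$ and nonnegative covariances, then
\begin{equation}\label{average}
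\frac vK\leq\Var\Bigl(\frac1K\sum_{t=1}^KY_t\Bigr)\leq v.
\end{equation}
Indeed, the middle term is the mean of the $K^2$ numbers $\Cov(Y_s,Y_t)$. All of them lie in $[0,v]$, and the $K$
diagonal ones equal $v$.

\section{Inequalities between the inefficiency constants}\label{secMain}

\begin{theorem}\label{thMain}
Let $N>2$, $k\in I_N$, $m\geq2$, and $f(P,R)\in L^2$. Then for $(\lambda,\kappa)=(V_k,EM)$ and for
$(\lambda,\kappa)=(V_k^{tot},ET)$,
\begin{equation}\label{mainIneq}
\frac1{m-1}\,d_{\lambda,\kappa}\leq d_{\lambda,S(m)}\leq m\,d_{\lambda,\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Assume that $d_{\lambda,\kappa}<\infty$, which holds in particular when $f(P,R)\in L^4$. (Otherwise all three terms
are infinite, see Appendix~\ref{appInf}.) By (\ref{cost}), scheme $S(m)$ costs $m$ times as much as $\kappa$. By
(\ref{average}) with $K=m(m-1)$, it is therefore enough to show that the terms of the relevant average in
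(\ref{defSm}) have nonnegative covariances.

Say that the pairs $(j,l)$ and $(j',l')$ \emph{cross} if $j=l'$ or $l=j'$. In that case $j\neq j'$ and $l\neq l'$,
because each pair has two distinct entries. Two products of the same type, $M$ or $T$, whose pairs do not cross are
twins, since every input they share occupies the same place in both.

\emph{Total index.} We have $T^i_{jl}=T^i_{lj}$, and reversing one pair removes a crossing. So any two of the
products $T^i_{jl}$ are twins, and Lemma~\ref{lemTwins} applies.

\emph{Main index.} Lemma~\ref{lemTwins} settles the pairs that do not cross. Applied to the twins $D_{01},D_{12}$ and
to the twins $D_{01}-D_{11},\,D_{02}-D_{12}$, it also gives
\[
a=\E(D_{01}D_{12})\geq0,\qquad 2(b-a)=\E\bigl((D_{01}-D_{11})(D_{02}-D_{12})\bigr)\geq0 .
\]
For crossing pairs we regroup the four factors:
\begin{equation}\label{regroup}
M_{jl}M_{j'l'}=(D_{0j}D_{0j'})(D_{1l}D_{1l'})=T^0_{jj'}\,T^1_{ll'}.
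\end{equation}
The two variables on the right are integrable twins with mean $b$, and their product is integrable because
$M_{jl},M_{j'l'}\in L^2$. Hence $\E(M_{jl}M_{j'l'})\geq b^2\geq a^2$, that is, $\Cov(M_{jl},M_{j'l'})\geq0$.
\end{proof}

The case $m=4$ is the main theorem (\ref{target}). The case $m=2$ gives the comparisons of $SE$ with $EM$ and $ET$,
which were inputs to the earlier proof.

\section{Optimality of the constants}

\begin{theorem}\label{thSharp}
For every $N>2$ and $m\geq2$, and for both indices, neither constant in (\ref{mainIneq}) can be improved, even for
bounded $f$.
\end{theorem}
\begin{proof}
Take $k=1$ and let $P_1$ be a uniform random sign. For $f(P,R)=P_1$ all the products equal $(X_0-X_1)^2$, which has
positive variance. So the upper bound is attained.

For the lower bound let $P_2$ be uniform on $I_n$, let $R=(R(1),\ldots,R(n))$ consist of independent uniform signs,
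and put $f(P,R)=P_1R(P_2)$. If $\zeta_i$ is the copy of $P_2$ contained in $Z_i$, then
$D_{ij}=(X_0-X_1)R_j(\zeta_i)$. For either index, each of the $K=m(m-1)$ products is $(X_0-X_1)^2$ times a product of
two independent signs. It has mean $0$ and variance $\E(X_0-X_1)^4=8$.

Given $\zeta_0\neq\zeta_1$, the $K$ products of signs are orthonormal, so their sum has second moment $K$. Given
$\zeta_0=\zeta_1$, which has probability $1/n$, they form $K/2$ orthonormal variables listed twice, and the second
moment is $2K$. The average of the $K$ products thus has variance $8(1+1/n)/K$, and
\[
\frac{d_{\lambda,S(m)}}{d_{\lambda,\kappa}}=\frac{1+1/n}{m-1}.
\]
This tends to $1/(m-1)$ as $n\to\infty$.
\end{proof}

\section{Symmetrisation of general estimators}

The general bound of \cite[Theorem 18]{B13} was not needed above, but it follows from the same lemma. It is also a
consequence of the variance formula in \cite{Hoeffding}, and we include it only for completeness.

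\begin{theorem}\label{thSym}
Let $n'\geq n\geq1$ and let $W,U_1,\ldots,U_{n'}$ be independent, the $U_j$ having one distribution. Let
$\phi(W,U_1,\ldots,U_n)$ have finite variance $v$, with $\phi$ symmetric in its last $n$ arguments. Then the average
of $\phi(W,(U_j)_{j\in L})$ over all $n$-element sets $L\subset I_{n'}$ has variance between $v/\binom{n'}{n}$ and $v$.
\end{theorem}
\begin{proof}
Listing the common indices of two sets first shows that any two terms are twins. Apply Lemma~\ref{lemTwins} and
(\ref{average}).
\end{proof}

If this averaging multiplies the number of evaluations by $\rho$, the inefficiency constants $d$ before it and $d'$
after it consequently satisfy
\begin{equation}\label{genIneff}
\rho\binom{n'}{n}^{-1}d\leq d'\leq\rho\,d .
\end{equation}
Suppose that the set of evaluations is invariant under permutations of $U_1,\ldots,U_n$ and that each evaluation
involves at least one $U_j$. The orbit of an evaluation involving $s$ of them grows by the factor
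$\prod_{t=0}^{s-1}\frac{n'-t}{n-t}$. So $\rho\geq n'/n$, with equality when $s=1$ for all evaluations. In that case
(\ref{genIneff}) is the inequality of \cite[Theorem 19]{B13}, and this covers all its applications in that work.

The upper bound is stated there with $n'/n$ for arbitrary $s$, and in that generality it needs the correction
(\ref{genIneff}). For example, let $U_j=(\xi_j,\eta_j)$ have independent coordinates, and estimate the mean of a
function $h$ by $\frac12\bigl(h(\xi_1,\eta_2,W)+h(\xi_2,\eta_1,W)\bigr)$. Passing from $n=2$ to $n'=3$ raises the
number of evaluations from $2$ to $6$. If $h$ depends only on $W$ and has finite positive variance, then
$d'=3d>\frac32d$.

\chapter*{Conclusions}
\addcontentsline{toc}{chapter}{Conclusions}

The constants $1/3$ and $4$ in Badowski's theorem come from averaging twelve nonnegatively correlated terms at four
times the cost. Lemma~\ref{lemTwins} and the identity (\ref{regroup}) prove this directly, and they replace the three
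comparisons listed in Section~\ref{secKnown} together with the results supporting them. The bounds hold for any
number $m\geq2$ of noise copies and all square-integrable outputs, and they are optimal.

Like (\ref{target}), our theorem concerns real-valued outputs. For vector-valued outputs, such as histograms, the
products become scalar products and the regrouping (\ref{regroup}) is no longer available. It would be interesting to
find the best lower bound for the main index in that setting.

\appendix
\chapter{Estimators with infinite variance}\label{appInf}

We complete Theorem~\ref{thMain} by showing that $d_{\lambda,S(m)}<\infty$ implies $d_{\lambda,\kappa}<\infty$. This
is not needed when $f(P,R)\in L^4$.

Put $G_{jl}=M_{jl}+M_{lj}$ for the main index and $G_{jl}=T^0_{jl}+T^1_{jl}$ for the total index. For a finite set $L$
of positive integers let $H_L$ be the sum of $G_{jl}$ over all $j<l$ in $L$. The assumption says that
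$H_{I_m}\in L^2$. Then $H_L\in L^2$ whenever $|L|=m$, by equality of distributions. The same holds for $|L|>m$,
because
\[
\binom{|L|-2}{m-2}H_L=\sum_{L'\subset L,\ |L'|=m}H_{L'} .
\]
Taking $L=I_{m+2}$, we obtain
\[
G_{12}=H_L-H_{L\setminus\{1\}}-H_{L\setminus\{2\}}+H_{L\setminus\{1,2\}}\in L^2 .
\]

For the total index, define $T^2_{12}$ using a third independent copy $Z_2$ of $Z$. Then
\[
2T^0_{12}=(T^0_{12}+T^1_{12})+(T^0_{12}+T^2_{12})-(T^1_{12}+T^2_{12}).
\]
Each bracket has the distribution of $G_{12}$, so $T^0_{12}\in L^2$.

For the main index, fix $X_0,X_1,R_1,R_2$ and let $u_j(z)=f(X_0,z,R_j)-f(X_1,z,R_j)$ for $j=1,2$. Almost surely both
functions are square-integrable with respect to the distribution of $Z$. We have $M_{12}=u_1(Z_0)u_2(Z_1)$ and
$M_{21}=u_2(Z_0)u_1(Z_1)$. The integrals of $M_{12}^2$ and $G_{12}^2$ over $Z_0,Z_1$ are therefore
\[
\|u_1\|^2\|u_2\|^2\qquad\text{and}\qquad2\|u_1\|^2\|u_2\|^2+2\langle u_1,u_2\rangle^2,
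\]
respectively. Hence $2\,\E M_{12}^2\leq\E G_{12}^2<\infty$. \qed

\end{document}
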